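# Filtering via simulation in high dimensions: polynomially many runs of a noise-stable simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

Particle filters generally need a number of simulations which is exponential in the dimension $p$ of the data. We show that far fewer can be enough. We study stationary state space models in which a signal with bounded second moments is observed in Gaussian noise. We assume that the signal moves little when the simulator's random numbers are jittered, and that information about the initial state accumulates slowly. No linearity, locality, log-concavity or transition density is needed, and static parameters are allowed.

From $n$ simulated paths, with $n$ between a fixed power of $p$ and $\exp(p^{1/5})$, we build a filter whose excess predictive log loss per coordinate is $O(\log p/\log n)$, uniformly in time after a burn-in. The same rate holds for its excess squared error in estimating the signal, relative to the exact filter whose latest observation is jittered by a fixed amount. The rate is optimal, even among procedures which simulate adaptively. The jitter is essential: without it no polynomial number of simulations suffices. Our filter does not run in polynomial time, and under a standard cryptographic assumption no filter with its guarantees can.

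**Keywords:** curse of dimensionality, jittering, minimax rates, noise stability, particle filter, state space models

## 1 Introduction

A particle filter asks little of a model: we need only simulate the states and evaluate the measurement density (Gordon, Salmond, and Smith (1993)). The price is degeneracy. Its sampling importance resampling (SIR) step generally needs exponentially many draws as the dimension grows; see Bengtsson, Bickel, and Li (2008) and Chatterjee and Diaconis (2018).

Flury and Shephard (2009) treated this step as an estimation problem. The draws estimate a distribution, and a smooth estimator may do better than the empirical one. Their jittering and shrinkage rule has a bandwidth whose order is free of the dimension. However, its gain is of second order, and the leading term of the error still contains the variance of the weights.

We ask how far this idea can be taken. If the draws may be processed in any way at all, how many does filtering need? We answer this for the stationary, noise-stable models with Gaussian measurement error of Assumption 1, measuring errors per coordinate.

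- Polynomially many simulations deliver any fixed accuracy, uniformly in time after a burn-in (Theorem 2). For prediction the benchmark is the exact filter. For the signal and its marginal distribution functions it is the exact filter with the latest observation slightly jittered.
- For predictive log loss, and for squared error at a fixed jitter, the rate is $\log p/\log n$. For $n\le\exp(p^{1/5})$ no procedure improves on it, however it chooses its simulations (Theorem 3).
- The unjittered filtered mean can be recovered on average over the noise level (Corollary 1). At a given noise level no polynomial number of simulations is enough for the whole class (Theorem 4).

These results count simulations. The arithmetic performed on them is exponential, and Proposition 2 shows that it cannot be polynomial if local pseudorandom generators with polynomial stretch exist.

Earlier ways around the curse use more structure. Rebeschini and van Handel (2015) exploit weak interactions on a known graph, and Beskos, Crisan, and Jasra (2014) use Markov chain moves which require the target density. Bounds for learning a general prior from draws deteriorate exponentially with the dimension of the data (Saha and Guntuboyina (2020)) or of the generator's input (Schreuder, Brunel, and Dalalyan (2021)).

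The closest result is that of Bizeul and Klartag (2025, 2027). They obtain the minimax rate $\log p/\log n$ for regression of a Lipschitz function on an observed Gaussian or strongly log-concave input. Our inputs are unobserved and unlimited in number, and the target is a posterior, which may undergo phase transitions. A gap between learning a distribution and learning its score is also the subject of arXiv:2612.27425. Our Theorem 4 gives a gap of this kind against adaptive use of a simulator.

We borrow several tools: the progressive mixture of Yang and Barron (1999), the mismatched estimation identity of Verdú (2010), and the short memory argument of Sharan, Kakade, Liang, and Valiant (2018). To remove the dependence on the number of random inputs we combine a random projection, in the spirit of Ghazi, Kamath, and Raghavendra (2018), with the soft covering argument of Wyner (1975) and Cuff (2013).

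Section 2 sets out the models. Section 3 builds the filter and Section 4 gives the lower bounds. Section 5 has further remarks and Section 6 concludes. Proofs are collected in an Appendix.

## 2 Understanding the problem

### 2.1 Model and accuracy

The states $\alpha_0,\alpha_1,\dots$ form a stationary Markov chain, which need not be ergodic. We observe

$$y_t=s_t+\varepsilon_t,\qquad s_t=H(\alpha_t)\in\mathbb R^p,\qquad \varepsilon_t\overset{i.i.d.}{\sim}N(0,I_p),$$

with the noise independent of the states. We call $s_t$ the signal and write $\mathcal F_t=\sigma(y_1,\dots,y_t)$. Throughout, $\varphi$ is the standard normal density, $\varepsilon'$ is a fresh standard normal vector, KL is relative entropy and $I$ is mutual information. The letters $C,c$ denote positive absolute constants.

The benchmark for estimating the signal is

$$r_t(h)=\frac1p\,\mathrm E\left|s_t-\mathrm E[s_t\mid\mathcal F_{t-1},\,y_t+h\varepsilon']\right|^2 .$$

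This increases with $h$, and $r_t(0)$ is the risk of the exact filter.

To assess marginal distribution functions $F=(F_1,\dots,F_p)$, fix a probability density $\varpi\le1$ on $\mathbb R$ and use the score

$$Q(F,s)=\frac1p\sum_{j=1}^p\int\{F_j(x)-1(s_j\le x)\}^2\varpi(x)\,\mathrm dx .$$

Its expected excess over that of the true posterior is a weighted version of the integrated mean squared error used by Flury and Shephard (2009).

### 2.2 Noise-stable simulators

A simulator computes the path of states from a finite or countable vector $\eta$ of independent standard normal random numbers. Apply jittering with shrinkage to these numbers:

$$\eta^h=\sqrt{1-h^2}\,\eta+h\eta',$$

where $\eta'$ is an independent copy. Let $s_t^h$ be the signal computed from $\eta^h$.

**Assumption 1** *For some $L\ge1$, all $t,T\ge1$ and all $h\in[0,1]$,*

$$\text{(a) }\ \mathrm E|s_t|^2\le Lp,\qquad\text{(b) }\ \mathrm E|s_t-s_t^h|^2\le Lph^2,\qquad\text{(c) }\ I(\alpha_0;y_{1:T})\le Lp\sqrt T .$$

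We write $\mathcal M(p,L)$ for this class. Condition (b) is a form of the noise stability of Benjamini, Kalai, and Schramm (1999). It only needs to hold for some simulator of the model, as our filter never sees $\eta$. Condition (c) does not require the filter to forget its initial condition.

**Example 1** *Let $\alpha_t=(\theta,x_t)$, with a static parameter $\theta=\Theta(\eta_*)$ and*

$$x_t=G(\theta,x_{t-1},\eta_t).$$

*Suppose $G$ is $\rho$-Lipschitz in $x$, with $\rho<1$, and $B$-Lipschitz in its other arguments. Suppose $\Theta$ and $H$ are $B$-Lipschitz, all vectors have dimension at most $Bp$, and the three maps have norm at most $B\sqrt p$ at the origin. Then the stationary solution lies in $\mathcal M(p,L)$, with $L$ depending only on $B$ and $\rho$ (Appendix A.1). Every coordinate may interact with every other, the state noise may be degenerate, and the posterior may be multimodal.*

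### 2.3 Particle degeneracy

Local jittering does not cure degeneracy, even for the simplest member of the class.

**Example 2** *Let $\alpha_t=s_t$ be i.i.d. $N(0,I_p)$, so that $r_t(h)\le2/3$ for $h\le1$. After weighting, resampling and linear shrinkage, the mean $\widehat s$ of the particles lies in the convex hull of $n$ draws $s^{(i)}$ which are independent of $s_t$. Hence*

$$\mathrm E|s_t-\widehat s|^2\ge p-2\,\mathrm E\max_i s_t\cdot s^{(i)}\ge p-2\sqrt{2p\log n}.$$

*Adding centred jitter to the particles only increases this error. So the filter cannot approach $r_t(h)$ unless $\log n$ is of order $p$.*

## 3 Smoothing the simulations

### 3.1 Estimating the prior

We start with a static problem. Let $S=\Phi(\eta)\in\mathbb R^d$ satisfy

$$\mathrm E|S|^2\le Ld,\qquad \mathrm E|\Phi(\eta)-\Phi(\eta^h)|^2\le Ldh^2,\quad h\in[0,1],\tag{1}$$

and let $f$ be the density of $y=S+\varepsilon$. We replace the empirical distribution of the draws by a mixture of simple emulators.

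Fix a degree $k$ and put $D=16k^{16}d^2$. Let $N$ be the number of subsets of $\{1,\dots,D\}$ with at most $k$ elements. An *emulator* is a map

$$\Psi(u)=\sum_{|A|\le k}c_A\prod_{i\in A}u_i,\qquad u\in\{-1,1\}^D,$$

where the entries of each $c_A\in\mathbb R^d$ are multiples of $1/N$ in $[-2kd,2kd]$. Let $\nu_\Psi$ be the equal mixture of the law of $\Psi(u)$, for uniform $u$, and the Laplace density $2^{-d}e^{-|x|_1}$.

Simulate $y^{(1)},\dots,y^{(n)}$ independently from $f$. Define probabilities on the emulators, and an estimated prior, by

$$\pi_i(\Psi)\propto\prod_{j=1}^{i}(\nu_\Psi*\varphi)(y^{(j)}),\qquad\widehat\nu=\frac1{n+1}\sum_{i=0}^n\sum_\Psi\pi_i(\Psi)\,\nu_\Psi.\tag{2}$$

This rule does not use $L$.

**Theorem 1** *There is an absolute constant $c_0$ such that, if (1) holds with $L\ge 1$, $d\ge2$, $1\le k\le d$ and $n\ge(kd)^{c_0k}$, then*

$$\mathrm E\,\mathrm{KL}(f\,\|\,\widehat\nu*\varphi)\le CLd/k .$$

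**Proof.** See Appendix A.2.

An emulator has polynomially many coefficients but generates exponentially many particles. The draws are spent on learning the coefficients, rather than on covering the prior. The main step of the proof shows that $D$ random signs can stand in for the simulator's random numbers, however many it uses.

### 3.2 Jittering the data

A small relative entropy per coordinate does not make two posteriors close. Jittering the data gets around this.

Let $y=s+\varepsilon\in\mathbb R^p$ have density $f$, and let $g$ be an approximating density. Put $y_{[v]}=y+\sqrt v\,\varepsilon'$ and $g_v=g*N(0,vI)$. Define

$$\widehat s=\frac1{h^2}\int_0^{h^2}\mathrm E_{\varepsilon'}\left[y_{[v]}+(1+v)\nabla\log g_v(y_{[v]})\right]\mathrm dv.\tag{3}$$

When $g=\nu*\varphi$, the term in brackets is the posterior mean of $s$ given $y_{[v]}$ under the prior $\nu$. It is computed by ordinary likelihood weighting.

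For distribution functions we split the data, as in Tian and Taylor (2018), into

$$y^+=y+h\varepsilon',\qquad y^-=y-\varepsilon'/h.$$

These are independent given $s$. Let $\widehat F_j$ be the posterior distribution function of $s_j$ given $y^+,y^-_1,\dots,y^-_{j-1}$ under the prior $\nu$. Let $F^h_j$ be its true posterior distribution function given $y^+$.

**Proposition 1** *Suppose $\mathrm E|s|^2<\infty$, $\mathrm{KL}(f\|g)\le p\Delta$ and $0<h\le1$. Then*

$$\mathrm E|s-\widehat s|^2\le\mathrm E\left|s-\mathrm E[s\mid y^+]\right|^2+8p\Delta/h^2 .$$

*If also $g=\nu*\varphi$ and $0<\Delta\le1/2$, then*

$$\mathrm E\,Q(\widehat F,s)\le\mathrm E\,Q(F^h,s)+\frac{C}{h\sqrt{\log(1/\Delta)}} .$$

*The same bounds hold when all laws are conditional on further variables and $\mathrm E\,\mathrm{KL}(f\|g)\le p\Delta$.*

**Proof.** See Appendix A.3.

### 3.3 Filter version

Put $T=k^2$. The filter has three steps.

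1. Simulate $n$ stationary paths of length $T$. Form $\widehat\nu$ from (2), with $S=(s_1,\dots,s_T)$ and $d=pT$. This is done only once.
2. At time $t\ge T$, for each $\ell=1,\dots,T$, treat the latest $\ell-1$ observations before time $t$ as the first $\ell-1$ observations of a block. Compute the conditional law of the block's $\ell$-th signal under $\widehat\nu$. Average these laws over $\ell$ to get $\widehat\nu_t$, and report the predictive density $\widehat f_t=\widehat\nu_t*\varphi$.
3. When $y_t$ arrives, compute $\widehat s_t$ and $\widehat F_t$ as in Section 3.2, with $\nu=\widehat\nu_t$.

Write $f_t$ for the true density of $y_t$ given $\mathcal F_{t-1}$. Write $F_t^h$ for the true marginal distribution functions of $s_t$ given $\mathcal F_{t-1}$ and $y_t+h\varepsilon'$.

**Theorem 2** *Let $p\ge2$, $1\le k\le p$, $n\ge p^{4c_0k}$ and $0<h\le1$, and put $\Delta=CL/k$. For every model in $\mathcal M(p,L)$ and every $t\ge k^2$:*

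*(a)* $\quad p^{-1}\,\mathrm E\,\mathrm{KL}(f_t\|\widehat f_t)\le\Delta$;

*(b)* $\quad p^{-1}\,\mathrm E|s_t-\widehat s_t|^2\le r_t(h)+8\Delta/h^2$;

*(c)* $\quad\mathrm E\,Q(\widehat F_t,s_t)\le\mathrm E\,Q(F_t^h,s_t)+C/\{h\sqrt{\log(1/\Delta)}\}$, *provided $\Delta\le1/2$.*

*If $p^{4c_0}\le n\le e^p$, the largest admissible $k$ gives $\Delta\le C'L\log p/\log n$, with $C'$ absolute.*

**Proof.** See Appendix A.4.

Thus $p^{O(L/\delta)}$ simulations give an excess log loss of $\delta$ per coordinate, for any fixed $\delta\in(0,1)$ and large $p$. The same simulations serve at all times.

The Bayes risk is monotone in the noise level, so a small jitter can matter only at a few levels. This lets us approximate the exact filter itself.

**Corollary 1** *In the setting of Theorem 2, let the measurement noise instead have known variance $\sigma^2\in[1,2]$. Apply the filter to $y_t/\sigma$ with $h=k^{-1/4}$ and rescale its output. Then for every $t\ge k^2$,*

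$$\int_1^2\frac1p\,\mathrm E\left|\widehat s_t-\mathrm E[s_t\mid\mathcal F_t]\right|^2\mathrm d\sigma^2\le\frac{CL}{\sqrt k}.$$

**Proof.** See Appendix A.4.

## 4 Limits of simulation

A particle filter steers its simulations using the data, so a lower bound must allow for this. By a *procedure with $n$ calls* we mean any randomised algorithm which learns about the model only from the data and from $n$ one-period evaluations of the simulator. It may choose the input state and the random numbers of each call, using the data and earlier answers. Its computing power is unlimited.

### 4.1 The rate cannot be improved

**Theorem 3** *Let $p$ exceed an absolute constant, and let $L\ge1$, $p\le n\le\exp(p^{1/5})$ and $t\le n$. Put*

$$\delta=c\min\{1,\,L\log p/\log n\}.$$

*For every procedure with $n$ calls which estimates $s_t$ from $y_{1:t}$, some model in $\mathcal M(p,L)$ has*

$$p^{-1}\,\mathrm E|s_t-\widehat s_t|^2\ge r_t(1)+\delta .$$

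*For every procedure with $n$ calls which forms a predictive density from $y_{1:t-1}$, some model in $\mathcal M(p,L)$ has $p^{-1}\,\mathrm E\,\mathrm{KL}(f_t\|\widehat f_t)\ge\delta$.*

**Proof.** See Appendix A.5.

Our filter simulates $nk^2\le np^2$ periods, which changes $\log n$ only by a constant factor. So, in the range common to both theorems and when $L\log p\le\log n$, parts (a) and (b) of Theorem 2 have the minimax order, the latter for fixed $h$. In the worst case, adaptive simulation does not improve the rate.

### 4.2 The jitter cannot be removed

**Theorem 4** *There are absolute constants $L_0$ and $c>0$ with the following property. Fix any $\kappa\ge1$, let $p$ be large enough in terms of $\kappa$, and let $t\le p^\kappa$. For every procedure with at most $p^\kappa$ calls, some model in $\mathcal M(p,L_0)$ has*

$$p^{-1}\,\mathrm E\left|\widehat s_t-\mathrm E[s_t\mid\mathcal F_t]\right|^2\ge c .$$

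**Proof.** See Appendix A.6.

The two theorems have one cause. A noise-stable signal can contain a component, with variance of order $\log p/\log n$ per coordinate, which the exact filter can decode but which $n$ simulations cannot tell from white noise. A simulation-based procedure then sees jittered data whether or not it adds jitter itself. At a phase transition, this small change in the noise level causes a large change in the posterior.

## 5 Further remarks

### 5.1 Computing time

The sums in (2) are exponentially large, and our constants are far too big for practical use. Some such cost appears unavoidable.

A *local pseudorandom generator with polynomial stretch* is a sequence of maps $\Gamma:\{-1,1\}^m\to\{-1,1\}^p$ with three properties. First, $m\le p^{1-\gamma}$ for a fixed $\gamma>0$. Second, each output depends on at most a fixed number $b$ of inputs. Third, polynomial-size circuits have vanishing advantage in distinguishing its output from uniform signs. Its existence is a standard but unproved assumption; see Applebaum (2013). Chen, Li, Li, and Meka (2022) use such generators in a related way.

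**Proposition 2** *Suppose such a generator exists. Then there are models in $\mathcal M(p,2b^2)$ with i.i.d. states and $r_1(1)\to0$ for which every estimator computed by polynomial-size circuits, from $y_1$ rounded to polynomially many digits, has*

$$\liminf_{p\to\infty}\,p^{-1}\,\mathrm E|s_1-\widehat s_1|^2\ge c_b>0.$$

*Here $c_b$ depends only on $b$, and the circuits may depend on the model.*

**Proof.** See Appendix A.7.

As the states are independent, the same holds at any time which is polynomial in $p$.

### 5.2 Scope

Our guarantees concern the signal, averaged over coordinates and over the data. They say nothing about parts of the state which cannot be read from the signal. In particular, static parameters may be present, but we do not recover their posterior on its shrinking scale. Assumption 1(b) will also typically fail for chaotic dynamics.

## 6 Conclusion

For stationary noise-stable models observed in Gaussian noise, the exponential number of draws needed by SIR is a weakness of the empirical distribution as an estimator. A better estimator gives the optimal error $\log p/\log n$ per coordinate, uniformly in time after a burn-in.

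Jittering plays two roles. Jittering the random numbers identifies a class of models which can be learned. Jittering the data makes the posterior learnable, and cannot be dispensed with. It remains open which of these models can also be filtered in polynomial time.

## A Appendix

We use three standard facts. First, by convexity, any coupled $s,s'$ satisfy

$$\mathrm{KL}\{\mathrm{law}(s+\varepsilon)\,\|\,\mathrm{law}(s'+\varepsilon)\}\le\tfrac12\mathrm E|s-s'|^2.\tag{4}$$

Second, if $\mathrm E|s|^2<\infty$, then $\tau\mapsto I(s;\sqrt\tau s+\varepsilon)$ is concave, and its derivative is half the Bayes squared error (Guo, Shamai, and Verdú (2005)). Taking $\tau=1/2$, a model with i.i.d. states has

$$p\,r_t(1)\le4I(s_t;y_t).\tag{5}$$

Third, let $s$ be a function of a standard normal $w\in\mathbb R^m$, with $\mathrm E|s-s^h|^2\le Kh^2$. We have $I(s;y)\le I(w;w^h)+I(w;y\mid w^h)$, and the last term is at most $\frac12\mathrm E|s-s^h|^2$. Taking $h^2=1/p$ gives

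$$I(s;y)\le\frac m2\log p+\frac K{2p}.\tag{6}$$

### A.1 Details of Example 1

Write $\|\cdot\|$ for the root mean square norm. By contraction, the stationary solution is a function of $\eta_*,\eta_t,\eta_{t-1},\dots$, with $\|x_t\|=O(\sqrt p)$ and

$$\|x_t-x_t^h\|\le\frac B{1-\rho}\left(\|\theta-\theta^h\|+\|\eta_t-\eta_t^h\|\right).$$

Each random number moves by at most $2h^2$ in mean square. This gives (a) and (b).

For (c), let $\theta'=\theta+T^{-1/2}\zeta$, with $\zeta$ independent standard normal. Rerun the recursion with parameter $\theta'$ and the same shocks, starting from $x_0'=0$. Then

$$|x_t-x_t'|\le\rho^t|x_0|+B|\theta-\theta'|/(1-\rho).$$

Given $\theta'$, the new path is independent of $\alpha_0$. So by (4),

$$I(\alpha_0;y_{1:T})\le I(\theta;\theta')+\tfrac12\sum_{t\le T}\mathrm E|s_t-s_t'|^2\le\tfrac12Bp\log(1+B^2T)+O(p).\qquad\square$$

### A.2 Proof of Theorem 1

**Lemma 1** *Under the conditions of Theorem 1, some emulator satisfies $\mathrm{KL}(f\|\nu_\Psi*\varphi)\le CLd/k$.*

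**Proof.** We have $f\le(2\pi)^{-d/2}\le2^{-d}$. By Jensen's inequality, the Laplace density convolved with $\varphi$ is at least $2^{-d}e^{-|y|_1-d}$. Hence every emulator satisfies

$$\log\frac{f(y)}{(\nu_\Psi*\varphi)(y)}\le\log2+d+|y|_1,\qquad\text{where}\quad\mathrm E|y|_1^2\le d^2(1+L).\tag{7}$$

If $L>k^2$ then $\sqrt L\le L/k$, and (7) proves the lemma. So assume $L\le k^2$.

*Step 1: low degree.* Let $\Phi_j$ be the Hermite component of $\Phi$ of degree $j$. Then

$$\mathrm E|\Phi(\eta)-\Phi(\eta^h)|^2=2\sum_j\{1-(1-h^2)^{j/2}\}\,\mathrm E|\Phi_j|^2 .$$

With $h^2=1/k$, the term in braces is at least $1-e^{-1/2}>1/3$ for $j>k$. So there is a polynomial map $\widetilde\Phi$ of degree at most $k$, in finitely many variables, with $\mathrm E|\Phi-\widetilde\Phi|^2\le2Ld/k$.

*Step 2: few random numbers.* Let $\zeta=(\zeta_1,\dots,\zeta_D)$ be independent copies of $\eta$. Put

$$\eta(u)=D^{-1/2}\sum_iu_i\zeta_i,\qquad f_\zeta(y)=\mathrm E_u\,\varphi\{y-\Phi(\eta(u))\}.$$

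Each $\eta(u)$ has the law of $\eta$, and $\eta(u),\eta(u')$ have correlation $\rho=u\cdot u'/D$. We claim that

$$\mathrm E_\zeta\|f_\zeta-f\|_1\le4/k^2.\tag{8}$$

Let $\ell_y(\eta)=\varphi\{y-\Phi(\eta)\}/f(y)$. This has mean one, and $f_\zeta(y)=f(y)\,\mathrm E_u\ell_y(\eta(u))$. With $b=k^4d$, define

$$a_y=\mathrm E(\ell_y-e^b)^+,\qquad\bar\ell_y=\min(\ell_y,e^b)+a_y .$$

Then $\mathrm E\bar\ell_y=1$, $\bar\ell_y\le e^{b+1}$ and $\mathrm E|\ell_y-\bar\ell_y|\le2a_y$.

Under the joint law of $(\eta,y)$, the variable $\log\ell_y(\eta)$ has mean $I(S;y)\le Ld/2$, and its negative part has mean at most one. Therefore

$$\int a_yf(y)\,\mathrm dy\le\Pr\{\log\ell_y(\eta)>b\}\le\frac{Ld/2+1}b\le\frac1{k^2}.$$

Gaussian hypercontractivity (Nelson (1973)) states that $\mathrm E\,g(\xi)g(\xi')\le\|g\|^2_{1+|\rho|}$ for standard normal vectors $\xi,\xi'$ with correlation $\rho$. Since $\mathrm E\,\bar\ell_y^{\,1+|\rho|}\le e^{(b+1)|\rho|}$, we get

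$$\mathrm{Var}_\zeta\{\mathrm E_u\bar\ell_y(\eta(u))\}\le\mathrm E\,e^{x|R|}-1,\qquad x=\frac{2(b+1)}{\sqrt D}\le k^{-4}.$$

Here $R=\sqrt D\rho$ is a normalised sum of independent signs, so $\mathrm ER^2=1$ and $\mathrm Ee^{2|R|}\le2e^2$. The variance is thus at most $x\,\mathrm E|R|e^{|R|}\le4k^{-4}$. Hence

$$\mathrm E_\zeta\left|\mathrm E_u\ell_y(\eta(u))-1\right|\le2a_y+2/k^2 .$$

Integrating against $f$ gives (8).

*Step 3: rounding.* By Markov's inequality we can fix $\zeta$ such that

$$\|f_\zeta-f\|_1\le\frac{16}{k^2},\qquad\mathrm E_u|(\Phi-\widetilde\Phi)(\eta(u))|^2\le\frac{8Ld}k,\qquad\mathrm E_u|\Phi(\eta(u))|^2\le4Ld .$$

Project $u\mapsto\Phi(\eta(u))$ on the polynomials of degree at most $k$ on $\{-1,1\}^D$. As $\widetilde\Phi(\eta(u))$ is such a polynomial, the squared error is at most $8Ld/k$. By Parseval's identity the coefficients have entries at most $2kd$ in absolute value. Rounding them adds at most $d/N\le1$ to the squared error.

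Call the resulting emulator $\Psi$, and let $f_\Psi$ be the density of $\Psi(u)+\varepsilon$. By (4),

$$\mathrm{KL}(f_\zeta\|f_\Psi)\le4Ld/k+1/2 .$$

*Step 4: combining.* The set $\{f>2f_\zeta\}$ has probability at most $16/k^2$ under $f$. On it we use (7) and the Cauchy–Schwarz inequality. Off it we have $f\le2f_\zeta$ and

$$\log\{f/(\nu_\Psi*\varphi)\}\le\log4+\log^+(f_\zeta/f_\Psi).$$

Since $\int f_\zeta\log^+(f_\zeta/f_\Psi)\le\mathrm{KL}(f_\zeta\|f_\Psi)+1$, we obtain

$$\mathrm{KL}(f\|\nu_\Psi*\varphi)\le\log4+\frac{8Ld}k+3+\frac{4d}k\left(1+\sqrt{1+L}\right)\le\frac{CLd}k.\qquad\square$$

We now prove the theorem. Let $J$ be the number of emulators. As $N\le(D+1)^k\le(kd)^{16k}$,

$$\log J= dN\log(4kdN+1)\le4kd^2N^2\le(kd)^{36k}.$$

Take $c_0=36$. Convolved with $\varphi$, the $n+1$ terms in (2) are the successive predictive densities of the mixture $\mathcal P=J^{-1}\sum_\Psi(\nu_\Psi*\varphi)^{\otimes(n+1)}$. Convexity and the chain rule give

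$$\mathrm E\,\mathrm{KL}(f\|\widehat\nu*\varphi)\le\frac{\mathrm{KL}(f^{\otimes(n+1)}\|\mathcal P)}{n+1}\le\min_\Psi\mathrm{KL}(f\|\nu_\Psi*\varphi)+\frac{\log J}{n+1}.$$

The last term is at most $1\le Ld/k$. $\square$

### A.3 Proof of Proposition 1

Put $f_v=f*N(0,vI)$. The relative de Bruijn identity (Verdú (2010)) states that, for $0<v_0<v_1$,

$$\mathrm{KL}(f_{v_0}\|g_{v_0})-\mathrm{KL}(f_{v_1}\|g_{v_1})=\frac12\int_{v_0}^{v_1}\mathrm E\left|\nabla\log\frac{f_v}{g_v}(y_{[v]})\right|^2\mathrm dv .$$

No moment condition on $g$ is needed. The identity is Girsanov's formula for the two time-reversed heat flows, whose drifts $\nabla\log f_v$ and $\nabla\log g_v$ grow at most linearly, uniformly on $[v_0,v_1]$.

The left side is at most $p\Delta$. By Tweedie's formula,

$$\mathrm E[s\mid y_{[v]}]=y_{[v]}+(1+v)\nabla\log f_v(y_{[v]}).$$

So the risk of the bracket in (3) equals the Bayes risk given $y_{[v]}$ plus $(1+v)^2$ times the integrand above. For $v\le h^2$, that Bayes risk is at most the one given $y^+$, and $(1+v)^2\le4$. Averaging and using Jensen's inequality gives the first bound.

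For the second, put $\sigma^2=1+h^{-2}$. Let $F_j$ be the true posterior distribution function of $s_j$ given $y^+,y^-_1,\dots,y^-_{j-1}$. It uses more information than $F_j^h$, so $\mathrm EQ(F,s)\le\mathrm EQ(F^h,s)$.

The pair $(y^+,y^-)$ is a one-to-one function of $(y,\varepsilon')$, so its laws under the two priors have relative entropy $\mathrm{KL}(f\|g)$. The successive conditional laws of $y_j^-$ are $F_j*N(0,\sigma^2)$ and $\widehat F_j*N(0,\sigma^2)$. Let $d_j$ be their total variation distance. The chain rule and Pinsker's inequality give

$$p^{-1}\sum_j\mathrm Ed_j\le\sqrt\Delta .$$

Fix a probability density $K$ with finite first moment whose characteristic function is smooth and supported in $[-1,1]$. Put $K_b=b^{-1}K(\cdot/b)$. Dividing Fourier transforms, we can write $K_b=N(0,\sigma^2)*W$.

After rescaling by $b$, the Fourier transform of $W$ is that of $K$ multiplied by $\exp\{\sigma^2\xi^2/(2b^2)\}$. The $L^1$ norm of a function is at most a constant times the sum of the $L^2$ norms of its Fourier transform and of that transform's derivative. Hence $\|W\|_1\le Ce^{\sigma^2/b^2}$, and so

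$$|(F_j-\widehat F_j)*K_b|\le Cd_je^{\sigma^2/b^2}.$$

Convolving any distribution function with $K_b$ moves it by at most $Cb$ in $L^1$. Therefore

$$\mathrm EQ(\widehat F,s)-\mathrm EQ(F,s)\le\frac2p\sum_j\mathrm E\int|F_j-\widehat F_j|\varpi\le Cb+C\sqrt\Delta\,e^{\sigma^2/b^2}.$$

Choose $b^2=4\sigma^2/\log(1/\Delta)$. Every bound used is linear or concave in the relative entropy, so the conditional version follows too. $\square$

### A.4 Proofs of Theorem 2 and Corollary 1

The block $(s_1,\dots,s_T)$ satisfies (1) with $d=pT$, and $kd\le p^4$, so Theorem 1 applies. Write $\widehat f=\widehat\nu*\varphi$ and

$$K_\ell=\mathrm E\,\mathrm{KL}\left\{f(y_\ell\mid\alpha_0,y_{1:\ell-1})\,\big\|\,\widehat f(y_\ell\mid y_{1:\ell-1})\right\}.$$

The chain rule, Assumption 1(c) and $\sqrt T=T/k$ give

$$\sum_{\ell=1}^TK_\ell=I(\alpha_0;y_{1:T})+\mathrm E\,\mathrm{KL}(f\|\widehat f)\le CLpT/k .$$

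Fix $t\ge T$, and let $\widehat f_{t,\ell}$ be the predictive density formed from the latest $\ell-1$ observations. By stationarity and the Markov property,

$$\mathrm E\,\mathrm{KL}\left\{f(y_t\mid\alpha_{t-\ell},\mathcal F_{t-1})\,\big\|\,\widehat f_{t,\ell}\right\}=K_\ell .$$

The second argument does not involve $\alpha_{t-\ell}$. Averaging over this state, convexity gives $\mathrm E\,\mathrm{KL}(f_t\|\widehat f_{t,\ell})\le K_\ell$. Averaging over $\ell$ gives (a). Parts (b) and (c) follow from Proposition 1, conditional on $\mathcal F_{t-1}$ and the simulations.

For the corollary, the rescaled model also lies in $\mathcal M(p,L)$, since extra noise reduces mutual information. Let $\beta(v)$ be the risk per coordinate of the exact filter when all observations have noise variance $v$. It is increasing and $\beta(v)\le v$. By (b) and the orthogonality of conditional expectation,

$$p^{-1}\,\mathrm E\left|\widehat s_t-\mathrm E[s_t\mid\mathcal F_t]\right|^2\le\beta(\sigma^2+2h^2)-\beta(\sigma^2)+16\Delta/h^2 .$$

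The integral of the right side over $\sigma^2\in[1,2]$ is at most $8h^2+16\Delta/h^2\le CL/\sqrt k$. $\square$

### A.5 Proof of Theorem 3

We use one construction for Theorems 3 and 4. Limits are as $p\to\infty$.

Let $m=\lfloor\sqrt p\rfloor$, and choose $k$ with $N:=m^k\ge(np)^5$. For independent standard normal $w_1,\dots,w_k\in\mathbb R^m$, put

$$e(w)=\frac{w_1}{|w_1|}\otimes\cdots\otimes\frac{w_k}{|w_k|}\in\mathbb R^N.$$

Then $|e|=1$ and $\mathrm E\,ee^\top=I/N$.

Let $X\in\mathbb R^{Rp}$ have independent coordinates, each equal to $M$ times a standard normal, clipped to $[-1,1]$. The integer $R$ and the constant $M\ge1$ are fixed in Appendix A.6. The states $\alpha_t=s_t$ are independent copies of

$$s=\sqrt\lambda\,AX+a\,\Xi e(w),\qquad 0<a^2\le1/2 .\tag{9}$$

The matrices define the model. We draw them once, with independent entries which are $N(0,1/(Rp))$ in $A$ and $N(0,1)$ in $\Xi$. Call the model *good* if $\|A\|_F^2\le2p$ and $\|\Xi\|_F^2\le2pN$. This has probability $1-o(1)$.

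Let $r$ be the expected inner product of $w_1/|w_1|$ and its jittered version. For $m\ge4$,

$$2(1-r)\le4\,\mathrm E\frac{|w_1-w_1^h|^2}{|w_1|^2}\le4\left(h^4+\frac{h^2m}{m-2}\right)\le12h^2 .$$

By rotation invariance, $\mathrm E\,e(w)e(w^h)^\top=r^kI/N$. So a good model has

$$\mathrm E|\Xi e|^2\le2p,\qquad\mathrm E|\Xi e(w)-\Xi e(w^h)|^2\le4p(1-r^k)\le24pkh^2.\tag{10}$$

By (6), for a good model, large $p$ and $\tau\le1$,

$$I(w;\sqrt\tau s+\varepsilon\mid X)\le mk\log p.\tag{11}$$

Let $B_0$ be the Bayes squared error for estimating $\sqrt\lambda AX+aU$ in unit Gaussian noise, where $U$ is an independent standard normal vector. Here $A$ is known, and the error is averaged over $A$.

**Lemma 2** *If $t\le n$, every procedure with $n$ calls satisfies*

$$\mathrm E\left[1_{\rm good}\,|s_t-\widehat s_t|^2\right]\ge B_0-o\{(\lambda+a^2)p\},$$

*uniformly in $n,k,a,\lambda$. The expectation includes the draw of the model.*

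**Proof.** Reveal $A$ to the procedure, and let it ask for $\Xi v$ at any $v\in\mathbb R^N$. It can generate the past data itself with at most $n$ more queries. So we may assume that it sees only $A$ and $y_t$, and makes $2n$ adaptive orthonormal queries.

Collect the queries in the columns of $V$ and the answers in $G$. Let $X,w,\varepsilon$ refer to time $t$, and put $U=\Xi e(w)$ and $z=V^\top e(w)$. As $|e|=1$, the vector $U$ is standard normal and independent of $w$.

Compare this with a null experiment. There $(A,X,w,U,\varepsilon)$ has the same law, but the queries are answered by an independent copy of $\Xi$.

Condition on $(A,X,w,U,\varepsilon)$ and on the procedure's own randomness. Each query is then a function of the earlier answers, so the density of the answers is the one for a fixed $V$. On $\{|z|<1\}$, Bayes' theorem gives the ratio of the true density to the null density as

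$$\Lambda=(1-|z|^2)^{-p/2}\exp\left\{\frac{|U|^2}2-\frac{|U-Gz|^2}{2(1-|z|^2)}\right\}.$$

Under the null, $G$ has independent standard normal entries and $V$ is independent of $w$, so $\mathrm E|z|^2=2n/N$. Thus, with null probability $1-o(1)$,

$$|z|\le(np)^{-2},\qquad\|G\|_F^2\le4np,\qquad|U|^2\le2p .$$

On this event $\Lambda\ge1-o(1)$. So the two experiments are within $o(1)$ in total variation.

Put $\varrho^2=4(\lambda+a^2)p$. Averaged over the matrices and given $X$, the signal is normal with independent coordinates of variance at most $\lambda+a^2$. Hence $\mathrm E[|s_t|^2;|s_t|>\varrho]=o(\varrho^2)$.

Let $\bar s$ be the projection of $\widehat s_t$ on the ball of radius $\varrho$. When $|s_t|\le\varrho$ we have $|s_t-\bar s|^2\le\min(|s_t-\widehat s_t|^2,4\varrho^2)$. Therefore

$$\begin{aligned}\mathrm E\left[1_{\rm good}|s_t-\widehat s_t|^2\right]&\ge\mathrm E_{\rm null}\min(|s_t-\widehat s_t|^2,4\varrho^2)-o(\varrho^2)\\&\ge\mathrm E_{\rm null}|s_t-\bar s|^2-o(\varrho^2).\end{aligned}$$

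Under the null the answers are only extra randomisation, so the last expectation is at least $B_0$. $\square$

To prove Theorem 3, take $\lambda=0$ and the smallest admissible $k$. For large $p$,

$$k\le31\log n/\log p\le p^{1/5}.$$

Take $a^2=\min\{1/2,L/(24k)\}$. By (10), and since the states are independent, good models lie in $\mathcal M(p,L)$.

Here $B_0=pa^2/(1+a^2)\ge2pa^2/3$. By (5) and (11), every good model has

$$p\,r_t(1)\le4mk\log p=o(pa^2).$$

Lemma 2 therefore gives a good model whose risk per coordinate exceeds $r_t(1)$ by at least $a^2/2$. This is the first claim.

Given a procedure for $\widehat f_t$, formula (3) with $g=\widehat f_t$ and $h=1$ yields an estimator which uses no further calls. Apply the first claim to it. By Proposition 1, the resulting model has $p^{-1}\mathrm E\,\mathrm{KL}(f_t\|\widehat f_t)\ge a^2/16$. $\square$

### A.6 Proof of Theorem 4

Let $\iota(r)=I(X_1;\sqrt rX_1+\varepsilon_1)$ and $\bar x=\mathrm EX_1^2$. We use the mutual information formula of Barbier, Krzakala, Macris, Miolane, and Zdeborová (2019, Theorem 1). For our bounded prior, Gaussian matrix and Gaussian noise, it states that for each $\lambda>0$,

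$$i_p(\lambda):=\frac1pI(X;\sqrt\lambda AX+\varepsilon\mid A)\longrightarrow i(\lambda):=\min_{0\le x\le\bar x}P(\lambda,x),$$

where

$$P(\lambda,x)=\tfrac12\log(1+\lambda x)+R\,j(x),\qquad j(x)=\sup_{r\ge0}\{\iota(r)-rx/2\}.$$

Such models are well known to have phase transitions. We verify this for our prior.

**Lemma 3** *For suitable $R$ and $M$, there is $\lambda_c>0$ with $i'(\lambda_c-)>i'(\lambda_c+)$.*

**Proof.** Let $x_1=2\iota'(1)\in(0,\bar x)$ be the scalar Bayes error at $r=1$, and let $q=\Pr(|X_1|<1)$. As $M\to\infty$ we have $q\to0$, while $x_1$ tends to the positive Bayes error for a random sign. So we can choose $R$, and then $M$, with $Rx_1>1$ and $Rq<1$.

Suppose the concave function $i$ is differentiable on $(0,\infty)$, and hence continuously differentiable. Any minimiser $x$ of $P(\lambda,\cdot)$ satisfies $2i'(\lambda)=x/(1+\lambda x)$. So the minimiser $x(\lambda)$ is unique and continuous in $\lambda$.

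The function $j$ is non-increasing, with $j(x_1)>0=j(\bar x)$. Hence $x(\lambda)>x_1$ for small $\lambda$.

Conditioning on whether $X_1$ is $-1$, $1$ or in between gives $\iota(r)\le\log3+\frac q2\log(1+r)$. It follows that

$$P(\lambda,1/\lambda)\le\tfrac12Rq\log\lambda+O(1).$$

On the other hand, $P(\lambda,x)\ge\frac12\log(\lambda x_1)$ for $x\ge x_1$. Hence $x(\lambda)<x_1$ for large $\lambda$.

So $x(\lambda)=x_1$ for some $\lambda$. But $\iota$ is strictly concave, so $j'(x_1)=-1/2$, and

$$\partial_xP(\lambda,x_1)<\frac1{2x_1}-\frac R2<0 .$$

This contradicts minimality. $\square$

Put $n=\lceil p^\kappa\rceil$ and fix a large constant $k\ge15(\kappa+1)$, so that $m^k\ge(np)^5$ for large $p$. In (9) take

$$a^2=\frac1{24k},\qquad\lambda=\lambda_c(1+a^2/2).$$

Then $\lambda/(1+a^2)<\lambda_c<\lambda\le2\lambda_c$.

A good model has $\mathrm E|AX|^2\le2p$ and $\mathrm E|A(X-X^h)|^2\le4M^2ph^2$. The two terms in (9) are independent and centred. With (10), this shows that good models lie in $\mathcal M(p,L_0)$, where $L_0=8\lambda_cM^2+1$.

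*The procedure.* In the problem defining $B_0$, the vector $\sqrt\lambda AX$ is seen in noise of variance $1+a^2$. Its Bayes squared error is $2\lambda p\,i_p'\{\lambda/(1+a^2)\}$. By concavity and convergence, this is at least $2\lambda p\,i'(\lambda_c-)-o(p)$. The triangle inequality then gives

$$\liminf\sqrt{B_0/p}\ge\sqrt{2\lambda\,i'(\lambda_c-)}-a .$$

*The exact filter.* Fix a good model. For $\tau\le1$, the chain rule and (11) give

$$0\le I(s;\sqrt\tau s+\varepsilon)-I(X;\sqrt{\tau\lambda}AX+\varepsilon)\le mk\log p=o(p).$$

By concavity, $p\,r_t(0)$ is at most twice the slope of the chord of the first term between $\tau=\lambda_c/\lambda$ and $\tau=1$. Averaging over the model,

$$\limsup\mathrm E\left[1_{\rm good}\,r_t(0)\right]\le2\lambda\,\frac{i(\lambda)-i(\lambda_c)}{\lambda-\lambda_c}\le2\lambda\,i'(\lambda_c+).$$

Take $k$ large enough, so that $a$ is small. For all large $p$, Lemma 2 now gives a good model in which the risk per coordinate of the procedure exceeds $r_t(0)$ by at least

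$$c=\lambda_c\{i'(\lambda_c-)-i'(\lambda_c+)\}.$$

This excess equals $p^{-1}\mathrm E|\widehat s_t-\mathrm E[s_t\mid\mathcal F_t]|^2$. $\square$

### A.7 Proof of Proposition 2

Let $N_j$ be the set of inputs on which $\Gamma_j$ depends. For standard normal $w\in\mathbb R^m$, put

$$s_j=\mu_j\,\Gamma_j(\operatorname{sign}w),\qquad\mu_j=\prod_{i\in N_j}\min(1,|w_i|).$$

Then $|s_j|\le1$, and $s_j$ is 1-Lipschitz in each of its at most $b$ arguments. Independent copies of $s$ therefore form a model in $\mathcal M(p,2b^2)$. By (5) and (6), $r_1(1)\to0$.

Clip any estimator to $[-1,1]^p$, which can only reduce its loss. Given a string $z\in\{-1,1\}^p$, draw the $\mu_j$, put $s_j=\mu_jz_j$, add noise and run the estimator. Accept with probability $|s-\widehat s|^2/(4p)$. Polynomial-size circuits can carry out this test with vanishing error.

The signs and magnitudes of $w$ are independent. So if $z$ is an output of $\Gamma$, the test reproduces the model. If $z$ is uniform, the coordinates are independent given the $\mu_j$, and each $\mu_j$ equals one with probability at least $\Pr(|w_1|\ge1)^b$. Every estimator then has risk per coordinate at least some $c_b>0$. By pseudorandomness the two risks differ by $o(1)$. $\square$
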